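\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Short Proof of the Inner Bound for\\ Cascade Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated i.i.d.\ sources $X$ and $Y$ are observed by two encoders in a cascade. The first encoder sends a message to the second, and the second sends a message to a decoder, whose output must meet a distortion constraint. Cuff, Su, and El Gamal gave an inner bound on the rate-distortion region in which one part of the first message is forwarded and another part is recompressed. We give a short and complete proof of this bound for finite or countable alphabets.

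Every candidate sequence is assigned an exponential random variable. The encoders use these variables to sample exactly from the test channels, each receiver uses them to form a list, and each link carries one hash value. The analysis consists of one elementary integral, the expected size of a list, and the law of large numbers. It needs no typical sets, superposition codebooks, Markov lemma, soft covering, or Poisson matching lemma.
\end{abstract}

\section{Introduction}
\label{section introduction}

When measurements are gathered along a chain of sensors, an intermediate node must decide how much of what it hears to pass on and how much to merge with its own data. The {\em cascade multiterminal source coding} network isolates this decision. Encoder~1 observes $X^n$ and sends a message at rate $R_1$ to Encoder~2. Encoder~2 also observes $Y^n$ and sends a message at rate $R_2$ to the decoder, which outputs $Z^n$.

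Cuff, Su, and El Gamal \cite{CSE} found an inner bound for this network that combines the two options (see also \cite[Sec.~21.4]{EGK}). Encoder~1 produces two descriptions, $U$ and $V$. The first is forwarded, and the second is recompressed together with $Y$. Their argument uses three families of codebooks, two of them superposed on the third, two layers of Wyner-Ziv binning \cite{WZ}, and five searches for jointly typical sequences. It concludes with the Markov lemma \cite{Berger}. The error analysis is omitted in \cite{CSE}.

The simplest complete proof that we know of is due to Liu and Li \cite{LiuLi}, who work with finite alphabets. Starting from the generalized Poisson matching lemma of Li and Anantharam \cite{LiAnantharam}, they prove an exponential process refinement lemma and then a one-shot coding theorem for acyclic networks. They apply that theorem to the cascade after splitting the first encoder and dividing the messages into three parts. Other general routes to achievability include the likelihood encoder \cite{SongCuffPoor} and the output statistics of random binning \cite{OSRB}. Each rests on an approximation lemma for the distribution that a random code induces.

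The devices that we use are known. Sampling by a race of exponential variables, also called the Gumbel-max trick, was used for coding theorems by Li and El Gamal \cite[Remark~1]{LiElGamal}. It also underlies \cite{LiAnantharam} and \cite{LiuLi}, from which we take the comparison of an actual code with an ideal run. Hashing is Cover's random binning \cite{Cover}. For a single interactive link, Braverman and Rao \cite{BravermanRao} let the receiver keep the shared random points that lie under a multiple of its own distribution, and identify the sender's point among them by hashing. Our lists adapt their idea.

In this paper we arrange these devices so that the law of the competing candidates, given the selected one, never has to be examined. That law is what the Poisson matching lemma controls, and it is also analyzed in \cite[Claim~4.3]{BravermanRao}. Here each receiver lists {\em pairs} of sequences, and the list is counted with no reference to the selection. The textbook handling of the bin index in Wyner-Ziv coding \cite[Ch.~11]{EGK} is similar in spirit. The whole proof is in Section~\ref{section inner bound} and uses no earlier coding theorem. Section~\ref{section special cases} records some by-products. We do not enlarge the inner bound, and we do not revisit the outer bound of \cite{CSE}.

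\section{Problem Specifics}
\label{section problem specifics}

\subsection{Objective}

The pairs $(X_i,Y_i)$ are i.i.d.\ with probability mass function (pmf) $p_0(x,y)$. Except in Section~\ref{subsection gaussian}, all alphabets are finite or countable. Bold letters denote blocks of length $n$, logarithms are to base~2, and $[M]=\{1,\dots,M\}$.

A code of rates $(R_1,R_2)$ consists of three deterministic maps,
\begin{align*}
i &: {\cal X}^n \to [M_1], \\
j &: {\cal Y}^n \times [M_1] \to [M_2], \\
g &: [M_2] \to {\cal Z}^n,
\end{align*}
where $M_1=\lfloor 2^{nR_1}\rfloor$ and $M_2=\lfloor 2^{nR_2}\rfloor$. Its output is $\hat{\bZ}=g(j(\bY,i(\bX)))$. Given a real-valued distortion function $d(x,y,z)$, write
\[
d_n(\bX,\bY,\hat{\bZ})=\frac1n\sum_{t=1}^n d(X_t,Y_t,\hat Z_t).
\]
The aim is to make $P_e=\Pr(d_n(\bX,\bY,\hat{\bZ})>D)$ small.

\subsection{Rate-Distortion Region}

A triple $(R_1,R_2,D)$ is {\em achievable} if, for every $\epsilon>0$, some code of rates $(R_1,R_2)$ has $P_e<\epsilon$. The rate-distortion region ${\cal R}$ is the closure of the set of achievable triples.

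\section{General Inner Bound}
\label{section inner bound}

Let ${\cal R}_{in}$ be the set of triples $(R_1,R_2,D)$ for which there is a pmf
\begin{equation}
\label{eq factor}
p(x,y,z,u,v)=p_0(x,y)\,p(u,v|x)\,p(z|y,u,v)
\end{equation}
such that $\E\, d(X,Y,Z)$ exists and
\begin{equation}
\label{eq region}
\begin{aligned}
D &> \E\, d(X,Y,Z),\\
R_1 &> I(X;U,V|Y),\\
R_2 &> I(X;U)+I(Y,V;Z|U).
\end{aligned}
\end{equation}

\begin{theorem}[Inner bound of Cuff, Su, and El Gamal]
\label{theorem inner}
For finite or countable alphabets, every triple in ${\cal R}_{in}$ is achievable. In particular, ${\cal R}\supset{\cal R}_{in}$.
\end{theorem}

The first link has to convey the pair $(\bU,\bV)$, and the second has to convey the pair $(\bU,\bZ)$. We give every sequence a random {\em clock}. A sender picks the sequence whose clock is smallest relative to the sender's distribution. A receiver lists the pairs whose clocks are small relative to the receiver's distribution. A hash then singles out the right member of the list.

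We need one standard fact about exponential variables. Here $\mathrm{Exp}(1)$ is the law with density $e^{-t}$ on $t>0$, and division by zero gives $+\infty$.

\begin{lemma}[Exponential race]
\label{lemma race}
Let $q$ be a pmf on a countable set, and let the variables $T(w)$ be i.i.d.\ $\mathrm{Exp}(1)$. Almost surely, $T(w)/q(w)$ has a unique minimizer $W$. For $q(w)>0$ and $s\ge0$,
\begin{equation}
\label{eq race}
\Pr(W=w,\;T(w)>s)=q(w)\,e^{-s/q(w)}.
\end{equation}
In particular, $W\sim q$.
\end{lemma}

\begin{IEEEproof}
Given $T(w)=t$, the point $w$ is the strict minimizer with probability $\prod_{w'\ne w}e^{-tq(w')/q(w)}=e^{t-t/q(w)}$. Integrating against $e^{-t}dt$ over $t>s$ gives (\ref{eq race}). For $s=0$, these disjoint events have total probability $\sum_w q(w)=1$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{theorem inner}]
Fix a pmf $p$ satisfying (\ref{eq factor}) and (\ref{eq region}). On blocks, $p$ denotes its $n$-fold product. A pmf conditioned on a null event is chosen arbitrarily. Put
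\begin{align*}
r_1&=I(X;U|Y), & r_2&=I(X;V|Y,U),\\
r_3&=I(X;U), & r_4&=I(Y,V;Z|U).
\end{align*}
By (\ref{eq region}) and the chain rule, there is a $\delta>0$ with $r_1+r_2+2\delta<R_1$ and $r_3+r_4+2\delta<R_2$. Let $a_k=2^{n(r_k+\delta)}$.

For all sequences $\bu$, $\bv$, $\bz$, draw $\mathrm{Exp}(1)$ clocks $A(\bu)$, $B(\bv)$, $C(\bz)$ and uniform hash values $h_1(\bu,\bv)\in[M_1]$, $h_2(\bu,\bz)\in[M_2]$. All of these are independent of one another and of the sources.

\smallskip
{\em The code.} Define the {\em targets}
\begin{align}
\bU&=\argmin_{\bu}\; A(\bu)/p(\bu|\bX), \label{eq U}\\
\bV&=\argmin_{\bv}\; B(\bv)/p(\bv|\bX,\bU), \label{eq V}\\
\bZ&=\argmin_{\bz}\; C(\bz)/p(\bz|\bY,\bU,\bV), \label{eq Z}
\end{align}
and the {\em lists}
\begin{align*}
L_1=\{(\bu,\bv):\;& A(\bu)\le a_1\,p(\bu|\bY),\\
& B(\bv)\le a_2\,p(\bv|\bY,\bu)\},\\
L_2=\{(\bu,\bz):\;& A(\bu)\le a_3\,p(\bu),\\
& C(\bz)\le a_4\,p(\bz|\bu)\}.
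\end{align*}
Encoder~1 sends $h_1(\bU,\bV)$. Encoder~2 finds the unique pair $(\tilde{\bu},\tilde{\bv})$ in $L_1$ with that hash value. It computes $\tilde{\bz}$ by using this pair in (\ref{eq Z}), and sends $h_2(\tilde{\bu},\tilde{\bz})$. The decoder finds the unique pair in $L_2$ with that hash value and outputs its second component as $\hat{\bZ}$. A node that does not find exactly one pair uses a fixed default pair.

Thus $\hat{\bZ}=\bZ$ unless one of the following occurs. A {\em miss} means that $(\bU,\bV)\notin L_1$ or $(\bU,\bZ)\notin L_2$. A {\em collision} means that one of these two target pairs shares its hash value with a different pair in the corresponding list.

\smallskip
{\em Distortion.} The clocks in each of (\ref{eq U})--(\ref{eq Z}) are independent of the sources and of the earlier targets. Lemma~\ref{lemma race}, applied conditionally on those variables, shows that $(\bX,\bY,\bZ,\bU,\bV)$ has exactly the law $p$. By the law of large numbers, $\Pr(d_n(\bX,\bY,\bZ)>D)\to0$.

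\smallskip
{\em Misses.} The two lists impose four inequalities on the targets. Under the same conditioning, take $s$ in (\ref{eq race}) to be the right side of the $k$th inequality, and sum over $w$. This shows that the $k$th inequality fails with probability $\E\, e^{-a_k/\Lambda_k}$, where
\begin{align*}
\Lambda_1&=\frac{p(\bU|\bX)}{p(\bU|\bY)}, &
\Lambda_2&=\frac{p(\bV|\bX,\bU)}{p(\bV|\bY,\bU)},\\
\Lambda_3&=\frac{p(\bU|\bX)}{p(\bU)}, &
\Lambda_4&=\frac{p(\bZ|\bY,\bU,\bV)}{p(\bZ|\bU)}.
\end{align*}
By (\ref{eq factor}), $p(u|x)=p(u|x,y)$ and $p(v|x,u)=p(v|x,y,u)$. So each $\log\Lambda_k$ is a sum of $n$ i.i.d.\ terms with finite mean $r_k$. By the law of large numbers, $a_k/\Lambda_k\to\infty$ in probability, and hence $\E\, e^{-a_k/\Lambda_k}\to0$.

\smallskip
{\em Collisions.} A clock is at most $t$ with probability at most $t$. Since $A$, $B$, and $\bY$ are independent, for every $\by$,
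\[
\E\bigl[\,|L_1|\,\big|\,\bY=\by\bigr]\le\sum_{\bu,\bv}a_1p(\bu|\by)\,a_2p(\bv|\by,\bu)=a_1a_2.
\]
In the same way, $\E|L_2|\le a_3a_4$. The sources and clocks determine the targets and the lists, and the hash values are independent of them. By the union bound, a collision has probability at most $\E|L_1|/M_1+\E|L_2|/M_2$. Therefore
\begin{equation}
\label{eq bound}
\Pr(\hat{\bZ}\ne\bZ)\le\sum_{k=1}^4\E\, e^{-a_k/\Lambda_k}+\frac{a_1a_2}{M_1}+\frac{a_3a_4}{M_2}.
\end{equation}
The last two terms tend to zero by the choice of $\delta$.

\smallskip
Averaged over the clocks and hash values, $P_e$ is at most $\Pr(d_n(\bX,\bY,\bZ)>D)+\Pr(\hat{\bZ}\ne\bZ)$, which tends to zero. For each $n$, fix a realization that does at least as well as the average and in which all of the countably many races have unique minimizers. This gives the required deterministic code.
\end{IEEEproof}

\medskip
It is worth seeing why the usual lemmas are absent. A race always has a winner, so nothing has to be covered. The winner follows the test channel exactly, which leaves nothing for the Markov lemma to do. The lists are counted without conditioning on the winners, which removes the need for a matching lemma. Finally, $B$ and $C$ are not indexed by $\bu$, so there is no superposition. Forwarding amounts to comparing the single clock $A(\bU)$ with two thresholds, one for each receiver.

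\section{Special Cases}
\label{section special cases}

Nothing in this section is needed for Theorem~\ref{theorem inner}.

\subsection{Finite Blocklength}

The derivation of (\ref{eq bound}) does not use the values of $n$, $a_k$, $M_1$, or $M_2$. Hence, for every pmf of the form (\ref{eq factor}), all $a_1,\dots,a_4>0$, and all message sizes, some deterministic code has $P_e$ at most $\Pr(d_n(\bX,\bY,\bZ)>D)$ plus the right side of (\ref{eq bound}). For $n=1$ this is a one-shot bound with no explicit dependence on the alphabet sizes.

\subsection{Coordination}

Suppose that the clocks and hash values are kept as common randomness, known to all three nodes. Then (\ref{eq bound}) bounds the total variation distance between the law of $(\bX,\bY,\hat{\bZ})$ and the i.i.d.\ law specified by $p(x,y,z)$. With unlimited common randomness, the two rate inequalities in (\ref{eq region}) therefore suffice for strong coordination in the sense of \cite{Coordination}. For finite alphabets, \cite{LiuLi} gives total variation guarantees of this kind for general acyclic networks.

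\subsection{Gaussian and Other Continuous Sources}
\label{subsection gaussian}

The inner bound is stated in \cite{CSE} for discrete sources and is then evaluated for Gaussian ones. Our proof carries over when the test channels have densities, as Gaussian test channels with nondegenerate noise do.

\begin{proposition}
\label{proposition densities}
Let each alphabet be a countable set with counting measure or a Euclidean space with Lebesgue measure, and let $d$ be measurable. Suppose that the joint law factors as in (\ref{eq factor}), and that $p(u|x)$, $p(v|x,u)$, and $p(z|y,u,v)$ are jointly measurable densities. Then every triple satisfying (\ref{eq region}) is achievable.
\end{proposition}

\begin{IEEEproof}
We use the Poisson form of the race, as in \cite{LiElGamal}. Replace each of $A$, $B$, $C$ by an independent Poisson process of points $(w,t)$ with intensity $\mu(dw)\,dt$ on $t>0$. Here $\mu$ is the reference measure on the corresponding space of blocks. The points are the candidates, $t$ is the clock of the point $(w,t)$, and hash values are assigned independently to pairs of points.

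The mapping theorem \cite{Kingman} says that a measurable image of a Poisson process is Poisson with the image intensity, provided that this intensity is $\sigma$-finite and has no atoms. For a probability density $q$, the points $(w,t/q(w))$ with $q(w)>0$ thus form a Poisson process with intensity $q(w)\mu(dw)\,dt$. This is a unit-rate process with i.i.d.\ marks of density $q$. So the winner $W$ has density $q$, and its clock is $q(W)$ times an independent $\mathrm{Exp}(1)$ variable. This replaces Lemma~\ref{lemma race}.

The laws $p(u|y)$, $p(v|y,u)$, $p(u)$, and $p(z|u)$ are mixtures of the test channels, so they also have densities. For any probability density $f$, the expected number of points with $t\le af(w)$ is $a$. Conditioning on $\bY$ and on the first process gives $\E|L_1|=a_1a_2$, and likewise $\E|L_2|=a_3a_4$. The remaining steps are unchanged, with a default used on the null event that a race has no unique winner.
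\end{IEEEproof}

\end{document}
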